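# A threshold in the number of particles for iterated, perturbed Bayes maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the iterated filtering algorithm IF2 sends the number of particles, $J$, to infinity before sending the perturbation scale, $\sigma$, to zero. Here the two limits are taken together, after letting the number of iterations grow. We assume a smooth likelihood on a torus, Lipschitz dependence of the model on its parameter, measurement densities bounded above and below, bounded perturbations, and multinomial resampling. If $J\sigma$ exceeds a constant, the swarm concentrates at the maximum likelihood estimate, provided that estimate is unique and nondegenerate. If $J\sigma$ tends to a small positive constant, the swarm can instead concentrate at an inferior local maximum, from every starting point, even though $J\to\infty$. An explicit sufficient condition is given in terms of the likelihood and the variance of the particle filter. For iterated importance sampling with two simple modes in dimension at least two, this condition decides between the modes, apart from ties. Every nondegenerate local maximum of every smooth positive likelihood is the limit of IF2 for some latent variable model.

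iterated filtering | sequential Monte Carlo | maximum likelihood | metastability

The IF2 algorithm of Ionides et al. (1) maximizes the likelihood of a partially observed Markov process (POMP) model without evaluating its transition density. It descends from the first iterated filtering algorithm (2) and from data cloning (3). A swarm of $J$ particles is filtered through the data $M$ times, while the parameter carried by each particle takes random steps of size $\sigma$.

Ref. 1 justifies IF2 in two stages. For fixed $\sigma$ and large $J$ and $M$, the swarm approximates the fixed point of a perturbed Bayes map. As $\sigma\to0$, that fixed point concentrates at the maximum likelihood estimate (MLE). The first stage uses a mixing constant for enough iterations to cross the parameter space, so it calls for $J$ at least exponential in $1/\sigma$. Later analyses allow decreasing perturbations but leave the constant multiplying the Monte Carlo error unquantified (4, 5). Recent time-uniform bounds for particle approximations (6) concern a fixed Feynman–Kac model.

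We show that order $1/\sigma$ particles suffice and that this order cannot be improved. With a small multiple of $1/\sigma$ particles, IF2 can converge to the wrong point. This happens although the likelihood estimate from each iteration has vanishing Monte Carlo error. The limit is then not determined by the likelihood function, since it depends on how the likelihood is represented by latent variables.

IF2 is a model of selection, mutation and genetic drift, and several of our ideas come from population genetics. We use an exponential form of Fisher's fundamental theorem (7), related to the fitness flux theorem (8). We also use a version of Kimura's fixation formula (9) that accounts for the variance of offspring numbers (10). The competition between fixation of harmful mutants and tunneling by a single lineage is described in refs. 11 and 12. Rigorous diffusion limits are known when mutations are rare (13), and small populations have been observed to favor peaks that resist drift (14). The closest mathematical precedents are Cerf's critical population sizes for genetic algorithms on finite spaces (15, 16), and our comparison of arrival and escape probabilities follows Freidlin and Wentzell (17). In our setting, every particle mutates at every step, the parameter is continuous, and fitness is revealed only through a particle filter.

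> **Significance.** Iterated filtering is used to fit dynamic models in ecology and epidemiology. Under regularity conditions, we find the order of the number of particles required to guarantee its long-run success. Below that threshold, the algorithm can settle on a worse explanation of the data because that explanation is easier to filter.

## An Algorithm and Three Questions

A POMP model has latent states $X_{0:N}$, an initial density $f_{X_0}(\cdot\,;\theta)$ and transition densities $f_{X_n|X_{n-1}}(\cdot\,|x;\theta)$. The data $y^*_{1:N}$ are fixed and enter through $g_n(x,\theta)=f_{Y_n|X_n}(y_n^*|x;\theta)$. Let $\ell_n(\theta)$ be the likelihood of $y^*_{1:n}$, with $\ell_0=1$ and $\ell=\ell_N$.

**Algorithm IF2** (1), with constant $\sigma$. Start from any $J$ parameter values and repeat the following $M$ times.

1. Perturb each particle's parameter and simulate its state $X_0$.
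2. For $n=1,\dots,N$: perturb each parameter, simulate $X_n$ from $X_{n-1}$, give the particle weight $g_n$, and draw $J$ particles independently in proportion to the weights.

The output is the parameter swarm $\Theta^M_{1:J}$. The case $N=1$ is called iterated importance sampling.

Let $J$ depend on $\sigma$. We say that IF2 *selects* a point $a$ if, for every $r>0$ and any initial swarms,
$$\lim_{\sigma\to0}\ \limsup_{M\to\infty}\ \mathbb P\big[|\Theta_1^M-a|>r\big]=0 .$$
We ask three questions.

(Q1) How many particles ensure that IF2 selects the MLE?

(Q2) Can IF2 select another point when $J\to\infty$?

(Q3) If so, what determines that point?

## Selection of a Maximum by IF2

The following conditions are assumed throughout.

(C1) The parameter space is $\Theta=\mathbb R^d/\mathbb Z^d$. Each perturbation adds $\sigma\xi$, where the $\xi$ are independent copies of a bounded random vector with mean zero and nonsingular covariance.

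(C2) Each $g_n$ is bounded above and bounded away from zero.

(C3) Each $g_n$ is Lipschitz in $\theta$, and the initial and transition densities are Lipschitz in $\theta$ in the $L^1$ norm, uniformly in the state.

(C4) $\ell$ is infinitely differentiable.

The bounds in C1 and C2 correspond to conditions B5 and B4 of ref. 1.

Let $\nu_m$ be the weighted empirical distribution of the parameters just before the last resampling of iteration $m$. Then $\{\nu_m\}$ is a Markov chain, and $\Theta^M_{1:J}$ is an independent sample from $\nu_M$. We write $\nu(f)=\int f\,d\nu$, and say that $\nu$ *lies in* a set if all its atoms do. Let $R(\nu)$ be the difference between the largest and smallest values of $\ell$ at the atoms of $\nu$.

Let $\beta_n(x;\theta)$ be the density of $y^*_{n:N}$ given $X_n=x$, and define
$$v_n(\theta)=\frac{\mathbb E_\theta[\beta_n(X_n;\theta)^2\mid y^*_{1:n-1}]}{\mathbb E_\theta[\beta_n(X_n;\theta)\mid y^*_{1:n-1}]^2},\qquad v(\theta,\theta')=\sum_{n=1}^N v_n(\theta)\frac{\ell_{n-1}(\theta')}{\ell_{n-1}(\theta)},\qquad v(\theta)=v(\theta,\theta). \tag{1}$$
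These functions are Lipschitz and at least 1. The ordinary particle filter estimates $\log\ell(\theta)$ with asymptotic variance $\{v(\theta)-N\}/J$ (18), so $v$ measures the difficulty of filtering.

A *basin* of a local maximum $a$, at level $\lambda$, is a connected component $W$ of $\{\ell>\lambda\}$ in which $a$ is the only critical point. Given a basin, define
$$B(a)=2\int_\lambda^{\ell(a)}\frac{du}{u\,v^+(u)},\qquad v^+(u)=\max\{v(\theta,\theta'):\theta,\theta'\in W,\ \ell(\theta)=\ell(\theta')=u\}. \tag{2}$$
This is twice the height of the peak in log likelihood, with each contour discounted by its greatest filtering difficulty. Also define
$$D(x,a)=\inf_\omega\ 2\int_0^1\frac{\big[-\tfrac{d}{ds}\log\ell(\omega_s)\big]^+}{v(\omega_s)}\,ds,\qquad D(a)=\max_{x\in\Theta}D(x,a), \tag{3}$$
where the infimum is over piecewise smooth paths $\omega$ from $x$ to $a$. Only descent has a cost. Thus $D(\cdot,a)$ is Lipschitz, and gradient ascent shows that it vanishes on $W$.

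**Theorem 1.** *For each $\epsilon>0$ there is a constant $C$ such that, if $\sigma\le1/C$, $J\sigma\ge C$ and $M\ge Je^{C/\sigma}$, then*
$$\mathbb P\big[\nu_M(\ell)<\max\ell-\epsilon\big]\le e^{-J/C}. \tag{4}$$
*If the MLE is unique and nondegenerate, there is a constant $C_0$ such that IF2 selects it whenever $J\sigma\ge C_0$.*

**Theorem 2.** *Let $a$ be a local maximum, not necessarily global, with a basin for which $B(a)>D(a)$. There is a constant $c_0>0$ such that IF2 selects $a$ whenever $J\sigma$ tends to a limit in $(0,c_0)$.*

Informally, a swarm can leave a peak in two ways. One lineage can run across a valley, with probability exponentially small in $1/\sigma$. This favors higher peaks. Alternatively, resampling errors can carry the entire swarm downhill, with probability exponentially small in $J$. This favors peaks on which filtering is easy. The product $J\sigma$ decides which way is cheaper.

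The proofs rest on five estimates, established in *SI Text*. In each, the chain starts from an arbitrary state $\nu_0$, and the conclusion holds for all sufficiently small $\sigma$, uniformly in $\nu_0$ and in the stated range of $J$. The numbers $0<c_1\le c_2$ are arbitrary. The unsubscripted constants $c,C>0$ may change from line to line but do not depend on $J$, $\sigma$ or $\nu_0$.

**Lemma 1.** *There is a constant $p_0>0$ with the following property. Let $J\sigma\ge c_1$, $O\subset\Theta$ and $u_1<u_2$. Suppose $|\nabla\ell|\ge\gamma>0$ on $O\cap\{u_1-\gamma\le\ell\le u_2+\gamma\}$. If $\nu_0(\ell)\ge u_2$ then, for all $t$,*
$$\mathbb P[\nu_t(\ell)<u_1,\text{ and }\nu_0,\dots,\nu_t\text{ lie in }O]\le(t+1)e^{-Jp_0(u_2-u_1)/2}.$$

**Lemma 2.** *Let $W$ be a basin of $a$, and let $\eta>0$. There are $\delta>0$, $u_2<\ell(a)$ and a compact $W'\subset W$, none depending on $c_1$, with the following property. If $J\sigma\ge c_1$, $\nu_0$ lies in $W$ and $\nu_0(\ell)\ge u_2$ then, for all $t$,*
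$$\mathbb P[\nu_t\text{ does not lie in }W',\text{ and }R(\nu_i)\le\delta\text{ for all }i\le t]\le(t+1)e^{-J\{B(a)-\eta\}}.$$

**Lemma 3.** *For each $\delta>0$ there is $\kappa>0$, not depending on $c_1$, such that $\mathbb P[R(\nu_t)>\delta]\le CJe^{-\kappa/\sigma}$ for $J\sigma\ge c_1$ and $t\ge1/\sigma$.*

**Lemma 4.** *If $J\sigma\ge1$ and $u<\max\ell$, then $\mathbb P[\nu_t(\ell)\ge u\text{ for some }t\le C/\sigma]\ge e^{-C/\sigma}$.*

**Lemma 5.** *If $c_1\le J\sigma\le c_2$ and $\eta>0$, then*
$$\mathbb P[\nu_t\text{ lies within }\eta\text{ of }a\text{ for some }t\le C/\sigma]\ge\exp\Big(-J\Big\{\max_{x\in\operatorname{supp}\nu_0}D(x,a)+\eta\Big\}\Big).$$

A first consequence is that confinement to a basin implies selection of its peak.

**Lemma 6.** *Let $c_1\le J\sigma\le c_2$, and let $W'$ be a compact subset of a basin of $a$. Suppose there is $b_0>0$ such that $\mathbb P[\nu_M\text{ does not lie in }W']\le e^{-b_0J}$ for each small $\sigma$ and all sufficiently large $M$. Then IF2 selects $a$.*

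*Proof.* Take $\lambda<u_1<u_2<\ell(a)$ with $b=p_0(u_2-u_1)/2\le b_0$. Consider the last $t=\lceil e^{bJ/2}\rceil$ iterations up to $M$. With probability tending to 1, the swarm lies in $W'$ throughout.

Since $D(\cdot,a)=0$ on $W'$, Lemma 5 gives $c\sigma t$ successive attempts to reach $\{\nu(\ell)\ge u_2\}$. Each attempt started in $W'$ succeeds with conditional probability at least $e^{-bJ/4}$, so one succeeds with probability tending to 1. Lemma 1, applied from the first success with $O=W'$, then gives $\mathbb P[\nu_M(\ell)<u_1]\to0$. The conclusion follows because $u_1$ can be arbitrarily close to $\ell(a)$, and $a$ is the unique maximizer of $\ell$ in its basin. ∎

*Proof of Theorem 1.* By Sard's theorem, the critical values of $\ell$ form a compact null set. Hence $(\max\ell-\epsilon,\max\ell)$ contains an interval $[u_1,u_2]$ to which Lemma 1 applies with $O=\Theta$.

By Lemma 4, there is a constant $C'$ such that any $t=\lceil Je^{C'/\sigma}\rceil$ consecutive iterations include a visit to $\{\nu(\ell)\ge u_2\}$, except with probability $e^{-J}$. Apply Lemma 1 from the first such visit after time $M-t$. The probability in Eq. **4** is at most
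$$e^{-J}+(t+1)e^{-Jp_0(u_2-u_1)/2}.$$
This gives Eq. **4** once $C$ is large.

A unique nondegenerate MLE has a basin $W$ equal to a whole superlevel set $\{\ell>\lambda\}$. Let $C_0$ be the constant in Eq. **4** for $\epsilon_0=(\max\ell-\lambda)/3$. Along a subsequence with $J\sigma\to\infty$, selection follows from Eq. **4** for every $\epsilon$. Along a subsequence with $J\sigma$ bounded, Eq. **4** and Lemma 3 with $\delta=\epsilon_0$ verify the hypothesis of Lemma 6 for $W'=\{\ell\ge\max\ell-2\epsilon_0\}$. ∎

*Proof of Theorem 2.* Write $B=B(a)$, $D=D(a)$ and $\eta=(B-D)/4$. Take $\delta,u_2,W'$ from Lemma 2, and then $\kappa$ from Lemma 3. Set $c_0=\kappa/B$, so that $\kappa/\sigma\ge BJ$ for small $\sigma$.

Let $t=\lceil e^{J(D+2\eta)}\rceil$ and $M\ge t+1+1/\sigma$. Consider the iterations from $M-t$ to $M$.

- By Lemma 3, $R(\nu_m)\le\delta$ throughout, except with probability $CJte^{-BJ}\le CJe^{-2\eta J}$.
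- By repeated use of Lemma 5, the swarm lies in $W\cap\{\ell\ge u_2\}$ at some time, except with probability $\exp(-c\sigma e^{\eta J})$.
- By Lemma 2, applied from the first such time, the probability that both these events occur but $\nu_M$ does not lie in $W'$ is at most $(t+1)e^{-J(B-\eta)}\le Ce^{-\eta J}$.

Lemma 6 completes the proof. ∎

## Demonstration with Competing Maxima

When $N=1$, we have $v(\theta,\theta')=v(\theta)=\mathbb E_\theta[g_1^2]/\ell(\theta)^2$. The retention and transport estimates then have matching constants.

**Theorem 3.** *Let $N=1$ and $d\ge2$. Suppose that all critical points of $\ell$ are nondegenerate and that there are exactly two local maxima, $a$ and $b$. Suppose they have basins at a common level $\lambda$ whose closures meet. If $B(a)>B(b)$, then IF2 selects $a$ whenever $J\sigma$ tends to a sufficiently small positive limit, whichever maximum is higher.*

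*Proof.* By Theorem 2, it suffices to show $D(a)\le B(b)$. Gradient ascent from a dense set of points leads to $a$ or $b$, so $D(a)\le D(b,a)$.

By the Morse lemma and the gradient flow, each contour in the basin of $b$ is a sphere of dimension $d-1$, and so is connected. Choose a fine decreasing grid of levels. At each level, travel along the contour at no cost to a maximizer of $v$, and then descend to the next level. The cost approaches a Riemann sum for part of the integral defining $B(b)$.

Choose the last contour to pass arbitrarily close to a point where the closures of the basins meet. Cross there at arbitrarily small cost, and ascend to $a$. This gives $D(b,a)\le B(b)$. ∎

If $v$ is constant, this rule picks the higher peak. In general, the likelihood does not constrain which local maximum is selected.

**Theorem 4.** *Let $\ell$ be any smooth positive function on $\Theta$, with $d\ge1$, and let $a$ be any nondegenerate local maximum. There is a model satisfying C2–C4, with $N=1$ and likelihood proportional to $\ell$, for which IF2 selects $a$ whenever $J\sigma$ tends to a sufficiently small positive limit.*

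*Proof.* Choose basins $W\subset W_1$ of $a$ at levels $\lambda>\lambda_1$. Choose a smooth $\chi:\Theta\to[0,1/2]$ equal to 0 on $W$ and to $1/2$ outside $W_1$. Let $X_1$ be uniform on $[0,1]$. For $\alpha\in(0,1/2)$, set
$$g_1(x,\theta)=K\ell(\theta)\big\{1-\chi(\theta)+\alpha^{-1}\chi(\theta)1_{\{x<\alpha\}}\big\}.$$
For small $K$, this is the probability of a binary observation $y_1^*=1$. The likelihood is $K\ell$, and $v=1+\chi^2(1-\alpha)/\alpha$. Thus the basin $W$ has $B(a)=2\log\{\ell(a)/\lambda\}$ for every $\alpha$.

From any point, follow a shortest path toward $a$ until it meets the closure of $W_1$. This costs at most $C\alpha$, and $D(\cdot,a)$ vanishes on that closure. Hence $D(a)<B(a)$ for small $\alpha$, and Theorem 2 applies. ∎

Take $\ell$ in Theorem 4 to have a unique nondegenerate MLE different from $a$. The resulting model leads IF2 to $a$ when $J=\lfloor c/\sigma\rfloor$ with $c$ small, and to the MLE when $c$ is large. Therefore no requirement of the form $J\ge J_0(\sigma)$, with $J_0(\sigma)=o(1/\sigma)$, can replace the requirement in Theorem 1.

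## Discussion

These results are consistent with the theorems of ref. 1, and show that the order of the limits there matters. An accurate likelihood estimate is not enough to ensure that IF2 approaches the MLE. In Theorem 4 the Monte Carlo variance tends to zero uniformly, yet its dependence on the parameter decides the outcome. Fasiolo et al. (19) observed that particle methods can be biased toward regions where filtering is easy. Theorem 2 gives one mechanism for such a preference that persists as $J\to\infty$.

The theorems describe exponentially long runs and do not predict which basin a short search will find. We have not shown that a single critical value of $J\sigma$ separates the two behaviors, and we have not treated $J=o(1/\sigma)$. For $N>1$, the condition in Theorem 2 is only sufficient. Gaussian perturbations and systematic resampling lie outside our assumptions.

## References

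1. Ionides EL, Nguyen D, Atchadé Y, Stoev S, King AA (2015) Inference for dynamic and latent variable models via iterated, perturbed Bayes maps. *Proc Natl Acad Sci USA* 112:719–724.
2. Ionides EL, Bretó C, King AA (2006) Inference for nonlinear dynamical systems. *Proc Natl Acad Sci USA* 103:18438–18443.
3. Lele SR, Dennis B, Lutscher F (2007) Data cloning: Easy maximum likelihood estimation for complex ecological models using Bayesian Markov chain Monte Carlo methods. *Ecol Lett* 10:551–563.
4. Chen Y, Gerber M, Andrieu C, Douc R (2024) Self-organizing state-space models with artificial dynamics. arXiv:2409.08928.
5. Wheeler J, Abkemeier AJ, Ionides EL (2025) Iterating marginalized Bayes maps for likelihood maximization with application to nonlinear panel models. arXiv:2511.17438.
6. Del Moral P, Gerber M (2026) A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.
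7. Fisher RA (1930) *The Genetical Theory of Natural Selection* (Clarendon, Oxford).
8. Mustonen V, Lässig M (2010) Fitness flux and ubiquity of adaptive evolution. *Proc Natl Acad Sci USA* 107:4248–4253.
9. Kimura M (1962) On the probability of fixation of mutant genes in a population. *Genetics* 47:713–719.
10. Gillespie JH (1974) Natural selection for within-generation variance in offspring number. *Genetics* 76:601–606.
11. Iwasa Y, Michor F, Nowak MA (2004) Stochastic tunnels in evolutionary dynamics. *Genetics* 166:1571–1579.
12. Weissman DB, Desai MM, Fisher DS, Feldman MW (2009) The rate at which asexual populations cross fitness valleys. *Theor Popul Biol* 75:286–300.
13. Champagnat N, Lambert A (2007) Evolution of discrete populations and the canonical diffusion of adaptive dynamics. *Ann Appl Probab* 17:102–155.
14. LaBar T, Adami C (2017) Evolution of drift robustness in small populations. *Nat Commun* 8:1012.
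15. Cerf R (1998) Asymptotic convergence of genetic algorithms. *Adv Appl Probab* 30:521–550.
16. Cerf R (2015) Critical population and error threshold on the sharp peak landscape for the Wright–Fisher model. *Ann Appl Probab* 25:1936–1992.
17. Freidlin MI, Wentzell AD (2012) *Random Perturbations of Dynamical Systems* (Springer, Berlin), 3rd Ed.
18. Del Moral P (2004) *Feynman–Kac Formulae* (Springer, New York).
19. Fasiolo M, Pya N, Wood SN (2016) A comparison of inferential methods for highly nonlinear state space models in ecology and epidemiology. *Stat Sci* 31:96–118.
20. Andrieu C, Doucet A, Holenstein R (2010) Particle Markov chain Monte Carlo methods. *J R Stat Soc B* 72:269–342.

# Supporting Information

## SI Text

### Notation for One Iteration

Atoms are regarded as labeled particles, even when their locations coincide. By C2, each atom has mass between $c/J$ and $C/J$. A *family* consists of the descendants of a given set of atoms.

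Fix $\nu_0=\nu$. Draw an atom $\theta$ from $\nu$ and run one particle through an iteration without resampling. Let $Z_n$ be its history up to step $n$, let $\theta_n$ be its parameter, and let $G_n$ be its weight. Rescale the weights by constants so that $\mathbb E[G_1\cdots G_n]=1$ for each $n$. This does not affect the algorithm. Define
$$\mu_n(f)=\mathbb E[G_1\cdots G_{n-1}f(Z_n)],\qquad Q_nf=G_{n-1}\,\mathbb E[f(Z_n)\mid Z_{n-1}].$$
Then $\mu_{n-1}Q_n=\mu_n$, and Jensen's inequality gives $\mu_{n-1}((Q_nf)^2)\le C\mu_n(f^2)$.

Let $\eta_n$ be the empirical distribution of the $J$ histories at step $n$, before resampling. Set $L_n=\prod_{i\le n}\eta_i(G_i)$, with $L_0=1$. Given the past, the histories at step $n$ are independent with a law $\mu_n^J$ satisfying
$$\mu_1^J=\mu_1,\qquad L_{n-1}\mu_n^J(f)=L_{n-2}\,\eta_{n-1}(Q_nf). \tag{S1}$$

Put $\Gamma=L_{n-1}\eta_n(f)$. By Eq. **S1**, $\Gamma-\mu_n(f)$ is a sum of $nJ$ martingale differences, each bounded by $C\|f\|_\infty/J$. This is the standard decomposition of ref. 18. Orthogonality and Azuma's inequality give
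$$\mathbb E\Gamma=\mu_n(f),\qquad \operatorname{Var}\Gamma\le \frac{C\mu_n(f^2)}J,\qquad \mathbb P\big[|\Gamma-\mu_n(f)|>s\|f\|_\infty\big]\le2e^{-cJs^2}. \tag{S2}$$
The same holds over $k$ iterations, with constants depending on $k$.

For a bounded function $\phi$ of $Z_N$, write $\nu_1(\phi)=\eta_N(G_N\phi)/\eta_N(G_N)$. Its value under the exact perturbed Bayes map is $\bar\phi=\mu_N(G_N\phi)$. Define
$$\psi_n=\mathbb E[G_n\cdots G_N(\phi-\bar\phi)\mid Z_n],\qquad \mathcal V(\phi)=\sum_{n=1}^N\mu_n(\psi_n^2).$$

Let $h_n=\mathbb E[G_n\cdots G_N\mid Z_n]$. By C1–C3, freezing the parameter at its starting value $\theta$ gives
$$h_n=\{1+O(\sigma)\}\,\beta_n(X_n;\theta)\,\nu(\ell_{n-1})/\nu(\ell).$$
With the parameter frozen, $\mu_n$ gives $\theta$ the law $\ell_{n-1}(\theta)\nu(d\theta)/\nu(\ell_{n-1})$, and the conditional mean of $\beta_n^2$ is $v_n\ell^2/\ell_{n-1}^2$. Hence, for any function $w\ge0$ of the starting atom,
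$$\sum_{n=1}^N\mu_n(h_n^2w)=\{1+O(\sigma)\}\iint w(\theta)\frac{\ell(\theta)^2}{\nu(\ell)^2}\,v(\theta,\theta')\,\nu(d\theta)\,\nu(d\theta'). \tag{S3}$$

### An Exponential Form of Fisher's Theorem

A narrow swarm responds weakly to selection. We therefore need a Monte Carlo bound proportional to the variance, with the correct leading constant and a small remainder.

**Lemma S1.** *For each $\epsilon>0$ there is $\delta>0$ such that $|\phi-\bar\phi|\le\delta$ almost surely implies*
$$\log\mathbb E\,e^{J\{\nu_1(\phi)-\bar\phi\}}\le\tfrac12(1+\epsilon)J\,\mathcal V(\phi)+C/J .$$

*Proof.* Assume $\epsilon<1/2$, and write $\mathcal V=\mathcal V(\phi)$. Set $H=JL_{N-1}\eta_N(\psi_N)$, so that the exponent equals $H/L_N$ and $|H|\le C\delta J$.

We first bound the moment generating function of $H$. For $|z|\le2$, define recursively
$$f_N=z\psi_N,\qquad \hat f_n=f_n+\tfrac12(1+\epsilon)f_n^2,\qquad f_{n-1}=Q_n\hat f_n.$$
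These functions are $O(\delta)$. If $\delta$ is small and $L_{n-1}\le1+\epsilon/2$, then $e^{L_{n-1}f_n}-1\le L_{n-1}\hat f_n$. On that event,
$$\mathbb E\big[e^{JL_{n-1}\eta_n(f_n)}\,\big|\,\text{past}\big]=\big\{\mu_n^J(e^{L_{n-1}f_n})\big\}^J\le e^{JL_{n-1}\mu_n^J(\hat f_n)}.$$
Iterating with Eq. **S1**, and using $\mu_N(f_N)=0$, we obtain
$$\mathbb E\big[e^{zH};\ \max_nL_n\le1+\epsilon/2\big]\le e^{J\mu_1(\hat f_1)}=\exp\Big\{\tfrac12(1+\epsilon)J\sum_n\mu_n(f_n^2)\Big\}.$$

The $L^2(\mu_n)$ norm of $f_n-z\psi_n$ is at most $C\delta\sum_{i>n}\mu_i(f_i^2)^{1/2}$. Therefore $\sum_n\mu_n(f_n^2)\le(1+C\delta)z^2\mathcal V$. By Eq. **S2**, the excluded event contributes at most $Ce^{C\delta J-cJ}\le C/J$ when $\delta$ is small. Thus
$$\log\mathbb Ee^{zH}\le\tfrac12(1+2\epsilon)z^2J\mathcal V+C/J. \tag{S4}$$

Next let $H'=H(1/L_N-1)$ and $K=(1+\epsilon)/\epsilon$. Eq. **S2** and the Cauchy–Schwarz inequality give $\mathbb E|H'|\le C\sqrt{\mathcal V}$. Also, $K|H'|\le\epsilon|H|$ outside an event of probability $Ce^{-cJ}$. That event contributes at most $C/J$ to $\mathbb Ee^{K|H'|}$ when $\delta$ is small. Since $e^x\le x+2\cosh x-1$,
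$$\mathbb Ee^{K|H'|}\le C\sqrt{\mathcal V}+2\,\mathbb E\cosh(\epsilon H)-1+C/J.$$
Now use Eq. **S4**, the inequality $2e^y-1\le e^{2y}$, and $C\sqrt{\mathcal V}\le\epsilon^2J\mathcal V+C/J$. They give
$$\log\mathbb Ee^{K|H'|}\le3\epsilon^2J\mathcal V+C/J.$$
Apply Hölder's inequality to $e^He^{H'}$ with exponents $1+\epsilon$ and $K$. Renaming $\epsilon$ gives the result. ∎

Let $S=S(\nu)=\operatorname{Var}_\nu(\ell)$, and take $\phi=\ell(\theta_N)$. Given the parameter path, the expected product of the original weights is $\ell(\theta)+O(\sigma)$. Given $\theta$, the increment $\ell(\theta_N)-\ell(\theta)$ is $O(\sigma)$ and has mean $O(\sigma^2)$. Multiplying out gives
$$\bar\phi-\nu(\ell)=S/\nu(\ell)+O(\sigma\sqrt S+\sigma^2). \tag{S5}$$
It follows that $|\psi_n|\le h_n\{|\ell(\theta)-\nu(\ell)|+C(\sigma+S)\}$. By Eq. **S3**, we always have $\mathcal V(\phi)\le C(S+\sigma^2)$.

Let $V(\nu)$ be the maximum of $v(\theta,\theta')$ over pairs of atoms. Given $\epsilon>0$, Eq. **S3** and $S\le R(\nu)^2$ also give
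$$\mathcal V(\phi)\le(1+\epsilon)V(\nu)S+C\sigma^2\qquad\text{when }R(\nu)\text{ and }\sigma\text{ are small enough.} \tag{S6}$$

**Lemma S2.** *There is $p_0>0$ and, for each $\epsilon\in(0,1/2)$, there is $\delta>0$ with the following property. Given $\gamma,c_1>0$, there is an integer $k$ such that, for small $\sigma$ and $J\sigma\ge c_1$,*
$$\mathbb E\,e^{-Jp\{\nu_k(\ell)-\nu_0(\ell)\}}\le1$$
*provided that $|\nabla\ell|\ge\gamma$ at each atom of $\nu_0$ with $|\ell-\nu_0(\ell)|\le\gamma$, and either*

*(i) $p=p_0$, or*

*(ii) $R(\nu_0)\le\delta$ and $p=2(1-\epsilon)/\{\nu_0(\ell)V(\nu_0)\}$.*

*Proof.* Let $p'$ be either $p$ or $(1+\epsilon/4)p$. Apply Lemma S1 to $-p'\ell(\theta_N)$ and use Eq. **S5**. For each $i<k$ we obtain
$$\log\mathbb E\big[e^{-Jp'\{\nu_{i+1}(\ell)-\nu_i(\ell)\}}\mid\nu_i\big]\le-c_3JS(\nu_i)+C_3J\sigma^2, \tag{S7}$$
where we used $1/J\le J\sigma^2/c_1^2$.

In case (i), this holds for every $\nu_i$ if $p_0$ is small, because the selection term is linear in $p'$ and the variance term is quadratic. In case (ii), we use Lemma S1 and Eq. **S6** with a small multiple of $\epsilon$. Over $k$ iterations each lineage moves only $O(k\sigma)$. So, for small $\delta$ and then small $\sigma$, we have $R(\nu_i)\le2\delta$ and $p'\nu_i(\ell)V(\nu_i)/2\le1-\epsilon/2$. In both cases, $\delta$, $c_3$ and $C_3$ do not depend on $k$, and $\delta$ does not depend on $\gamma$ or $c_1$.

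We next show that the perturbations build up variance. With $\Sigma=\sum_{i<k}S(\nu_i)$ and $k\ge2$, we claim
$$\mathbb P[\Sigma<c_4k^2\sigma^2]\le Ce^{-cJ}, \tag{S8}$$
where $c_4\in(0,1]$ does not depend on $k$, though $c$ and $C$ may.

This is trivial if $S(\nu_0)\ge k^2\sigma^2$. Otherwise, the set $A=\{|\ell-\nu_0(\ell)|\le2k\sigma\}$ has mass at least $3/4$. The exact counterpart $\bar\nu_i$ of $\nu_i$ is the endpoint law of the parameter random walk started from $\nu_0$, reweighted by the likelihood of its path. This likelihood has mean $\{1+o(1)\}\nu_0(\ell)^i$, and takes such a value on every path starting in $A$. Hence $\bar\nu_i$ dominates one half of the endpoint law of the unweighted walk started from $\nu_0(\cdot\mid A)$.

Let $f$ be $\{\ell-\nu_0(\ell)\}/\sigma$, truncated at a multiple of $k$ too large for these walks to reach. Along such a walk, $f$ changes by $\nabla\ell(\theta)\cdot\sum\xi+o(1)$, with $|\nabla\ell(\theta)|\ge\gamma$. So $\operatorname{Var}_{\bar\nu_i}(f)\ge c_5i$, with $c_5$ independent of $k$. Apply Eq. **S2** over $i$ iterations to the weighted averages of $1$, $f$ and $f^2$. Outside an event of probability $Ce^{-cJ}$, this gives
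$$S(\nu_i)\ge\sigma^2\operatorname{Var}_{\nu_i}(f)\ge c_5i\sigma^2/2\qquad(1\le i<k),$$
which proves Eq. **S8**.

Finally let $Y=e^{-Jp\{\nu_k(\ell)-\nu_0(\ell)\}}$. By Eq. **S7**, both $\mathbb E[Ye^{c_3J\Sigma}]$ and $\mathbb E[Y^{1+\epsilon/4}]$ are at most $e^{kC_3J\sigma^2}$. Split according to the event in Eq. **S8**, and use Hölder's inequality on that event:
$$\mathbb EY\le e^{(kC_3-c_3c_4k^2)J\sigma^2}+Ce^{kC_3J\sigma^2-cJ}.$$
Choose $k$ so that the first term is at most $e^{-J\sigma^2}\le e^{-c_1^2/J}$. For small $\sigma$ the second term is exponentially small in $J$, so the sum is at most 1. ∎

### Retention of the Swarm in a Basin

*Proof of Lemma 1.* Let $F_i=e^{-Jp_0\nu_i(\ell)}$ and $F^*=e^{kC_3J\sigma^2-Jp_0u_2}$. Observe the chain at times congruent to $t$ modulo $k$. Stop it when $\nu_i(\ell)<u_1$ or $\nu_i$ does not lie in $O$.

By Eq. **S7**, $\mathbb EF_i\le F^*$ at the first observation. From an unstopped state with $\nu_i(\ell)\le u_2$, Lemma S2(i) shows that $F_i$ does not increase in conditional mean. From a state with $\nu_i(\ell)>u_2$, Eq. **S7** bounds the next conditional mean by $F^*$. So the stopped process has mean at most $(t+1)F^*$. On the event in the lemma, it exceeds $e^{-Jp_0u_1}$. Markov's inequality gives the bound for small $\sigma$. ∎

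*Proof of Lemma 2.* On compact subintervals of $(\lambda,\ell(a))$, the gradient flow carries a point of $W$ at level $u+O(\delta)$ to level $u$ over a distance $O(\delta)$. Hence $v^+$ is continuous there. Also, $V(\nu)\le v^+(\nu(\ell))+O(\delta)$ when $\nu$ lies in $W$ and $R(\nu)\le\delta$.

Choose $\epsilon$ and $\lambda<u_1<u_2<\ell(a)$ so that
$$\Psi(u)=2(1-2\epsilon)\int_{u_1}^u\frac{dw}{w\,v^+(w)}$$
satisfies $\Psi(u_2)>B(a)-\eta/2$. Choose $\delta$ small enough for Lemma S2, with
$$[u_1-2\delta,u_2+2\delta]\subset(\lambda,\ell(a)),\qquad \Psi(u_2-2\delta)>B(a)-\eta/2.$$
Decreasing $\delta$ if necessary, the value of $p$ in Lemma S2(ii) satisfies $p\ge\Psi'(w)$ for $|w-\nu(\ell)|\le2\delta$. This holds for every $\nu$ lying in $W$ with $R(\nu)\le\delta$ and $\nu(\ell)\in[u_1,u_2]$. Set $W'=W\cap\{\ell\ge u_1-2\delta\}$.

Observe the chain at multiples of $k$, and stop it when $R(\nu_i)>\delta$ or $\nu_i(\ell)<u_1$. From an unstopped state in $W$, the next $k$ swarms lie in $W'$, and $\nu(\ell)$ changes by an amount $z$ with $|z|\le2\delta$. So the event in the lemma forces a stop with $\nu_i(\ell)<u_1$ by time $t$.

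Define $F(u)=\int_u^{u_2+2\delta}e^{-J\Psi(w)}dw$, with $F=0$ above $u_2+2\delta$. For $u\in[u_1,u_2]$ and either sign of $z$, the bound $\Psi'\le p$ gives
$$F(u+z)-F(u)\le e^{-J\Psi(u)}\,\frac{e^{-Jpz}-1}{Jp}.$$
By Lemma S2(ii), the right side has nonpositive conditional mean. If instead $u>u_2$, the next value of $F$ is at most $Ce^{-J\{B(a)-\eta/2\}}$. The initial value obeys the same bound.

Thus the stopped process $F(\nu_i(\ell))$ has mean at most $C(t+1)e^{-J\{B(a)-\eta/2\}}$. Since $F(u)\ge F(u_1)\ge c/J$ for $u<u_1$, Markov's inequality completes the proof. ∎

### Competition Between Families

*Proof of Lemma 3.* Choose $\tau=\lfloor c/\sigma\rfloor\le1/\sigma$ so that $\ell$ changes by at most $\delta/8$ along any lineage during $\tau$ iterations. Sort the atoms of $\nu_{t-\tau}$ by likelihood into bins of width $\delta/8$. If $R(\nu_t)>\delta$, two bins separated by at least $\delta/2$ both have descendants at time $t$. The likelihoods in these two families remain separated by $\delta/4$. There are boundedly many pairs of bins, so it suffices to treat one pair.

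Let $q$ and $q'$ be the masses of the lower and higher family before an iteration. Let $\Gamma$ and $\Gamma'$ be their masses after it, multiplied by $L_N$. The ratio $q/q'$ is then multiplied by
$$\rho=\frac{\Gamma/q}{\Gamma'/q'}.$$
Set $\rho=0$ if either family dies.

At each sampling step, a family of $j$ particles has a binomial number of children with mean at least $cj$. A binomial variable $X$ satisfies $\mathbb E[1/X;X>0]\le2/\mathbb EX$. Hence $\mathbb E[q'/\Gamma';\Gamma'>0]\le C$. Also $\mathbb E[\Gamma/q]\le C$, so $\mathbb E\sqrt\rho\le C$.

The likelihood gap and Eq. **S2** give $\mathbb E[\Gamma/q]\le e^{-s}\,\mathbb E[\Gamma'/q']$ for some $s=s(\delta)>0$. Both means are bounded away from zero, and the variances are at most $C/(Jq)$ and $C/(Jq')$. Fix a large integer $j_0$. There are two cases.

- If $J\min(q,q')\ge j_0$, Chebyshev's inequality gives $\mathbb P[\rho>e^{-s/2}]\le C/j_0$. Then $\mathbb E\rho^{1/4}\le e^{-s/8}+Cj_0^{-1/2}<1$. By Jensen's inequality, $\mathbb E\rho^\alpha$ is bounded away from 1 for each $\alpha\in(0,1/4]$.
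- Otherwise, one family dies at the first sampling step with probability at least $e^{-2j_0}$. Hölder's inequality gives $\mathbb E\rho^\alpha\le C^{2\alpha}(1-e^{-2j_0})^{1-2\alpha}$, which is less than 1 for small $\alpha$.

So $\mathbb E\rho^\alpha\le1-c$ for constants $\alpha$ and $c$ depending only on $\delta$ and the model. While both families survive, $q/q'\in[c/J,CJ]$. They therefore both survive $\tau$ iterations with probability at most $(CJ)^{2\alpha}(1-c)^\tau$. ∎

*Proof of Lemma 4.* Let $\hat\theta$ be an MLE. Choose $\max(u,0)<u'<u''<\max\ell$, and a small $r$ such that $\ell>u''$ on the closed ball of radius $3r$ about $\hat\theta$.

By C1, there is $c>0$ such that $\mathbb P[e\cdot\xi\ge c]\ge c$ for every unit vector $e$. So at each step a particle has probability at least $c$ of moving $c\sigma$ closer to $\hat\theta$ or of ending within $r$ of it. If $j\ge1$ particles have ancestries that did this at every step, the next such count is binomial with mean at least $cj$. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $c$. Thus, with probability at least $e^{-C/\sigma}$, the ball of radius $r$ holds mass at least $e^{-C_4/\sigma}$ after at most $C/\sigma$ iterations.

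We now let this mass grow. Fix a small $b>0$ and then a large integer $k$. Let $A$ be a ball about $\hat\theta$ with radius at most $2r$ and mass $q>0$, so that $q\ge c/J$. Let $A'$ be the concentric ball with radius larger by $bk\sigma$. Let $\Gamma$ be the mass in $A'$ descended from $A$ after $k$ iterations, multiplied by the $k$ likelihood estimates from those iterations.

For large $k$, the unweighted walk moves at most $bk\sigma$ with probability at least $1/2$. By Eq. **S2**, $\mathbb E\Gamma\ge q(u'')^k/2$ and $\mathbb E\Gamma^2\le Cq^2$. So $\Gamma\ge q(u'')^k/4$ with probability at least $c$. Outside an event of probability $Ce^{-cJ}$, either some $\nu_i(\ell)\ge u$ or all $k$ likelihood estimates are at most $u'$.

Thus, with probability at least $c$, either the target is reached or $A'$ has mass at least
$$q(u''/u')^k/4\ge qe^{c_6k},\qquad c_6=\tfrac12\log(u''/u').$$
Mass cannot exceed 1, so at most $C_4/(c_6k\sigma)+1$ successive successes are needed to reach the target. The radius grows in total by at most $bC_4/c_6+bk\sigma$, which is less than $r$ for small $b$ and $\sigma$. ∎

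### Transport of the Swarm Along a Path

In this section, $c_1\le J\sigma\le c_2$. We move the swarm in short stages. In each stage, one lineage goes ahead and its family then takes over.

**Lemma S3.** *For each $\epsilon>0$ there is $\delta>0$ with the following property. Let $\Delta\in(0,\delta]$ and $R(\nu_0)\le\delta$. Suppose a given atom has log likelihood within $\Delta$ of the largest among the atoms. Let $V_-$ be the minimum of $v(\theta,\theta')$ over pairs of atoms. Then its family becomes the whole swarm within $O(\log J)$ iterations with probability at least*
$$\exp\{-2(1+\epsilon)J\Delta/V_-\}.$$
*This holds for small $\sigma$, uniformly for $\Delta$ bounded away from zero.*

*Proof.* Parameters move by $o(1)$ in $O(\log J)$ iterations, so the hypotheses persist up to $o(1)$. Set $p=2\Delta/V_-$, and fix a small $q_0>0$.

We first handle very small and very large families. A family with at least $j\le J/4$ particles has at least $2j$ at the next step with probability at least
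$$\binom J{2j}(cj/J)^{2j}(1-cj/J)^J\ge e^{-Cj}.$$
Repeated doubling gives mass at least $q_0$ within $O(\log J)$ iterations, with probability at least $e^{-Cq_0J}$. A family with mass at least $1-q_0$ takes over in one draw with probability at least $(1-q_0)^J$.

Now suppose an iteration starts with family mass $q\in[q_0,1-q_0]$. Let $\phi$ be the indicator of the family, with $\bar\phi$, $\psi_n$ and $\mathcal V$ as before. The exact map multiplies the odds of the family by at least $e^{-\Delta-o(1)}$. This and Eq. **S3** give
$$\bar\phi\ge q-(1+C\delta)\Delta\,q(1-q),\qquad \mathcal V\ge(1-C\delta)V_-\,q(1-q). \tag{S9}$$

Change measure by sampling at step $n$ from the law proportional to $\rho_n\mu_n^J$, where $\rho_n=1+p\psi_n$. By induction over the $N$ steps, bounded empirical averages differ from their exact counterparts by $O_P(J^{-1/2})$, uniformly in the initial swarm. The exact final mass $\tilde q$ satisfies
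$$\tilde q-\bar\phi=\frac{\mathbb E[(\phi-\bar\phi)\prod_nG_n\rho_n]}{\mathbb E[\prod_nG_n\rho_n]}=\{1+O(p)\}\,p\mathcal V.$$
Indeed, the term linear in $p$ in the numerator is $p\mathcal V$. The higher terms are $O(p^2\mathcal V)$, because $|\psi_n|$ is bounded above and below by constant multiples of $|\phi-\bar\phi|$.

The log likelihood ratio for this change of measure is $J\sum_n\{\eta_n(\log\rho_n)-\log\mu_n^J(\rho_n)\}$. Up to $o_P(1)$, the $n$th summand is the relative entropy of tilting by $\rho_n$ a law whose density with respect to $\mu_n$ is $1+O(p)$. This entropy is at most $\{1+O(p)\}p^2\mu_n(\psi_n^2)/2$.

By Eq. **S9**, $\tilde q-q\ge(1-C\delta)p\mathcal V/2$, and this gain is bounded away from zero as $\sigma\to0$. Enlarge $C$ to absorb the sampling errors, and set $g=(1-C\delta)p\mathcal V/2$. Under the original law, the mass therefore increases by at least $g$ with probability at least
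$$e^{-(1+C\delta)Jp^2\mathcal V/2}\ge e^{-(1+\epsilon/2)Jpg},$$
provided $\delta$ is small.

A bounded number of such increases takes the mass to $1-q_0$, and their sum is at most 1. The Markov property gives probability at least $e^{-(1+\epsilon/2)Jp}$ for this. Taking $q_0$ to be a sufficiently small multiple of $\epsilon p$ completes the proof. ∎

The next proof uses the conditional sequential Monte Carlo representation (20). Choose a final particle in proportion to its weight, and let $\hat L$ be the product of all the average weights. For any set $E$ of histories, $\mathbb E[\hat L1_E]$ equals the expected product of the weights of one unresampled particle, restricted to $E$. Consider the law proportional to $\hat L1_E\,d\mathbb P$, and condition on the chosen ancestral line and its indices. The other $J-1$ particles at each step are then drawn by the usual rule, with the particle on that line available as a parent.

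**Lemma S4.** *Fix a sufficiently small $s>0$, and set $r=s^{9/8}$ and $t=\lfloor s^{3/4}/\sigma\rfloor$. Suppose $|x-x'|\le s$ and $\nu_0$ lies within $r$ of $x$. For small $\sigma$, with probability at least $\exp(-Cs^{5/4}/\sigma)$, the swarm $\nu_t$ lies within $3r$ of the segment $[x,x']$ and has an atom within $r/2$ of $x'$. Here $C$ does not depend on $s$.*

*Proof.* Scale the original weights so that $\ell(x)=1$. The likelihood of a parameter path staying within $5s$ of $x$ is then $e^{O(s)}$ per iteration.

Let $E$ be the set of histories that stay within $2r$ of the segment and end within $r/2$ of $x'$. Exponentially tilt the steps $\xi$ so that their mean carries the starting point to $x'$. This mean is $O(s^{1/4})$, so the relative entropy is $O(s^{1/2})$ per step. The unweighted walk therefore lies in $E$ with probability at least $e^{-Cs^{1/2}t}$. Hence
$$\mathbb E[\hat L1_E]\ge\exp(-Cs^{5/4}/\sigma). \tag{S10}$$

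Let $\mathbb Q$ be proportional to $\hat L1_E\,d\mathbb P$. Call an iteration *regular* if its final swarm lies within $3r$ of the segment and its log likelihood estimate lies in $[-C_5s,C_5s]$, for a large constant $C_5$. We show that, under $\mathbb Q$, all $t$ iterations are regular with probability tending to 1.

Suppose the earlier iterations are regular. Fixing one particle changes each conditional mean in Eq. **S1** by $O(1/J)$. So Azuma's inequality shows that the likelihood estimate violates its bound with probability at most $2e^{-cs^2J}$.

Now consider the event that iteration $m$ is the first irregular one, and that its likelihood estimate obeys the bound. Some atom is then beyond $3r$ of the segment, and its whole history lies within $5s$ of $x$. Let $\Gamma$ be the mass of all such atoms multiplied by the first $m$ likelihood estimates. On this event, $\Gamma\ge ce^{-C_5st}/J$.

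Classify these atoms by the last step at which their ancestry belonged to the chosen line, with one further class for those that never did. There are at most $Nt+1$ classes. Each such atom moved at least $r$ after leaving the line, or after time 0 for the last class. When it left, the accumulated likelihood estimate was at most $Ce^{C_5st}$, because the completed iterations were regular.

Off the line, Eq. **S1** applies with an extra factor $1-1/J\le1$ at each step. So, on the event that the first $m-1$ iterations are regular, each class contributes to the mean of $\Gamma$ at most $Ce^{Cst}$ times the probability that an unweighted walk moves a distance $r$. By Hoeffding's inequality, that probability is at most $Ce^{-cr^2/(t\sigma^2)}$. Markov's inequality and summation over $m$ bound the total probability by
$$CJt^2\exp\{(Cs^{7/4}-cs^{3/2})/\sigma\}.$$
For small $s$, this tends to zero.

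When all iterations are regular, $\hat L\le e^{C_5st}$. Thus
$$\mathbb P[E,\text{ all regular}]\ge\tfrac12e^{-C_5st}\,\mathbb E[\hat L1_E],$$
and Eq. **S10** gives the result. ∎

*Proof of Lemma 5.* We first collapse the swarm. The proof of Lemma 3 shows that, for any small $\delta'$, we have $R(\nu)\le\delta'$ with probability at least $1/2$ after $O(\delta'/\sigma)$ iterations. Lemma S3, with $\Delta=C\delta'$, then lets one atom take over with probability at least $e^{-C\delta'J}$. The swarm now lies within $o(1)$ of a point $x_0$ at distance $O(\delta')$ from $\operatorname{supp}\nu_0$.

Choose a path from $x_0$ to $a$ with cost in Eq. **3** at most $D(x_0,a)+\eta/2$. By using a finite net of starting points, we can bound its length independently of $x_0$. Divide it into $O(1/s)$ pieces of length at most $s$, with endpoints $x_i$.

Suppose the swarm lies within $r=s^{9/8}$ of $x_i$. Apply Lemma S4, and then apply Lemma S3 to the atom near $x_{i+1}$. We may take
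$$\Delta=[\log\ell(x_i)-\log\ell(x_{i+1})]^++Cr,\qquad V_-\ge v(x_i)-Cs.$$
Afterward the swarm lies within $r$ of $x_{i+1}$.

The whole journey takes $O(1/\sigma)$ iterations. Multiplying the conditional probabilities, $-J^{-1}$ times the logarithm of its probability is at most
$$(1+\epsilon)(1+Cs)\{D(x_0,a)+\eta/2\}+Cs^{1/8}+Cs^{1/4}/c_1+C\delta'+o(1).$$
Since $D(\cdot,a)$ is Lipschitz, choosing $\epsilon$, $\delta'$ and $s$ small proves the lemma. ∎
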